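# Pivoted Generalized Prediction Set Classifier and Its Optimal Fast Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued classifier should cover every known class at a prescribed rate while keeping its prediction sets small. For norm-bounded neural networks, the main theorem of Wang & Qiao (2024) compares the expected set size with the best hinge risk among feasible networks. Its remainder is of order $n^{-1/2}\log n$ in the unlabeled sample size $n$. In this article, we construct a classifier with the same coverage guarantee and a remainder of order $1/n$. The leading constant is one, and no noise or smoothness condition is needed. The labeled sample size required for an error tolerance $\gamma$ falls from order $\gamma^{-2}$ to order $\gamma^{-1}$. We prove matching lower bounds for ReLU networks of fixed depth. Our classifier lies outside the network class, and we show that this is in general necessary for any rate faster than $n^{-1/2}$.

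## 1 Introduction

When a wrong label is costly, a classifier may do better to report every label that it cannot rule out. Such a rule is given by one acceptance region per class. An observation in several regions is ambiguous, and an observation in none is flagged as out-of-distribution (OOD). The statistical task is to make the regions small while each misses at most a fraction $\gamma$ of its own class.

The Deep Generalized Prediction Set (DeepGPS) method of Wang & Qiao (2024) learns the $K$ regions by constrained hinge risk minimization over neural networks. Their Theorem 3 bounds every class-specific error by $\gamma$. It also compares the hinge risk, which dominates the expected set size, with a benchmark: the least hinge risk among networks that meet hinge versions of the constraints with some slack. Let $r$ be the product of the input radius and the layer norms, and let $n_*$ be the smallest class sample size. Up to logarithms and an architecture factor, their remainder is $r\sqrt{K/n}$ and their slack is $r/\sqrt{n_*}$.

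We propose the Pivoted Generalized Prediction Set (PivotGPS) classifier and make three contributions. First, we reduce the remainder to $r^2/n$ and the slack to $\sqrt{\gamma/n_*}+r^2/n_*$, up to architecture and confidence terms. The capacity of the network thus enters only through fast terms. Second, we handle the benchmark with no slack at all. When the classes have no point masses, the leading constant even drops to nearly $1/2$. Third, we show that the new remainder and slack are optimal, and that classifiers confined to the network class cannot attain the new remainder in general.

## 2 Related Work

This section reviews the closest guarantees and the origins of our tools. We write $[K]=\{1,\dots,K\}$, $[u]_+=\max\{u,0\}$ and $Pg=\int g\,dP$.

### 2.1 Set-valued and Neyman–Pearson Classification

Sadinle et al. (2019) minimize the set size under class-specific coverage. Guan & Tibshirani (2022) and Wang & Qiao (2024) use unlabeled data to detect OOD points as well. For each class, this is a Neyman–Pearson problem between the class and the unlabeled population (Blanchard et al., 2010).

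Distribution-free bounds for that problem are of order $n^{-1/2}$, for the 0-1 loss (Scott & Nowak, 2005) and for convex surrogates (Rigollet & Tong, 2011). Kalan & Kpotufe (2024) show that this rate is minimax, up to logarithms, among learners confined to a class of VC dimension at least three. Plug-in rules are faster under margin and smoothness conditions (Tong, 2013). The online successor of DeepGPS also has a square-root rate (Wang & Qiao, 2025). Sharper Rademacher bounds for networks (Golowich et al., 2018; Sellke, 2023) improve the architecture factor but leave the rate unchanged.

### 2.2 Fast Rates and Improper Learning

The gap between a surrogate and the 0-1 loss yields improved rates for randomized online classifiers (van der Hoeven, 2020), and abstention has a similar effect (Bousquet & Zhivotovskiy, 2021). We use the same gap, through the representation of the hinge loss as an integral over thresholds (see Kitagawa et al., 2021). Without point masses, randomization can be removed (Dvoretzky et al., 1951), but point masses obstruct this (Cotter et al., 2019). Our main structural result is that only one point per class can close the gap. That point can be located from the data and treated separately.

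For unconstrained classification, Mathiasen et al. (2026) obtain the optimal first-order agnostic bound, and Zou (2026) obtains the optimal agnostic sample complexity of partial concept classes. Both concern a single risk, and their excess risks contain a square-root term.

Our base learner is the one-inclusion graph predictor (Haussler et al., 1994) in its margin form (Bartlett & Long, 1998; Alon et al., 2021). Drawing subsamples until one is free of noise goes back to Fischler & Bolles (1981) and Kearns & Li (1993). Calibrating nested sets without a multiplicity correction is as in Bates et al. (2021). Our lower bounds adapt the unseen-points argument of Ehrenfeucht et al. (1989).

## 3 Methodology

Let $\mathcal X=\{\boldsymbol x\in\mathbb R^p:\|\boldsymbol x\|_2\le c_0\}$ and $\gamma,\delta\in(0,1)$. Let $P_k$ be the law of $\boldsymbol X$ in class $k$, and let $Q$ be its law in the target population. We keep the two assumptions of DeepGPS.

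**Assumption 1.** *$Q$ is a mixture of $P_1,\dots,P_K$, with positive weights, and of an arbitrary OOD component.*

**Assumption 2.** *We observe independent i.i.d. samples, of size $n_k$ from each $P_k$ and of size $n$ from $Q$.*

Decision functions $\boldsymbol f=(f_1,\dots,f_K)$ give the prediction set $\phi(\boldsymbol x)=\{k:f_k(\boldsymbol x)\ge0\}$. Their hinge risk is $\mathcal R(\boldsymbol f)=\sum_kQ[1+f_k]_+\ge\mathbb E_Q|\phi(\boldsymbol X)|$.

**Hypothesis Class and Benchmark.** Let $\mathcal F$ consist of the networks
$$\boldsymbol f(\boldsymbol x)=\mathbf W_L\mathcal S_{L-1}(\mathbf W_{L-1}\cdots\mathcal S_1(\mathbf W_1\boldsymbol x))-\boldsymbol\rho,\qquad \mathbf W_l\in\mathbb R^{p_l\times p_{l-1}},\quad\|\mathbf W_l\|_F\le\kappa_l,\quad\boldsymbol\rho\ge\mathbf 0.$$
The activations are 1-Lipschitz and vanish at zero, a normalization that the DeepGPS proofs also use. Our upper bound holds equally for offsets of either sign. It therefore covers the Fourier feature layer of DeepGPS, whose value at zero can be moved into the offset. Put
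$$r=c_0\prod_{l=1}^L\kappa_l,\qquad\Lambda=\Big[\sum_{l=1}^L\big(p_l\log(2p_lp_{l-1})\big)^{1/3}\Big]^3.$$
If all activations are ReLU, or all are the identity, our results also hold with $\Lambda=L$.

For a slack $s\ge0$, define
$$\mathcal F(s)=\{\boldsymbol f\in\mathcal F:P_k[1-s-f_k]_+\le\gamma-s,\ k\in[K]\},\qquad\mathcal R^*(s)=\inf_{\boldsymbol f\in\mathcal F(s)}\mathcal R(\boldsymbol f),$$
with $\inf\emptyset=\infty$. The class $\mathcal F(s)$ is $\mathcal F^+_{L,\boldsymbol\kappa}(s,\gamma-s)$ in the notation of Wang & Qiao (2024). It shrinks as $s$ grows, because $[\cdot]_+$ is 1-Lipschitz. A smaller slack thus gives a stronger benchmark.

**Base Learner.** Fix $\tau\in(0,1/160]$. Throughout, $C$ denotes a constant that depends only on $\tau$ and may change between occurrences. A function $h$ *realizes* labeled points $(\boldsymbol x_i,y_i)$, $y_i=\pm1$, if $y_ih(\boldsymbol x_i)>\tau$ for all $i$. The dimension $\dim_\tau$ of a class is the largest number of points on which it realizes every labeling.

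Lemma 1 sorts the scalar networks, with arbitrary real offsets, into classes $\mathcal G_1\subset\mathcal G_2\subset\cdots$ with $\dim_\tau(\mathcal G_d)\le d$. Fix a Borel injection $\iota:\mathcal X\to[0,1]$. We allow two thresholds by setting
$$\mathcal H_d=\{g-a\mathbb 1_E-b\mathbb 1_{E^c}:\ g\in\mathcal G_d,\ a,b\in\mathbb R,\ E=\iota^{-1}(I)\text{ for an interval }I\}.$$
Lemma 2 provides a map $\mathsf A_d$ from labeled samples to subsets of $\mathcal X$. It makes at most $5d$ leave-one-out mistakes on every sample realized by a member of $\mathcal H_d$.

**Regions at a Given Level.** Fix a class $k$ and write $P=P_k$. Split its sample into four parts of size $m=\lfloor n_k/4\rfloor$, and the unlabeled sample into four parts of size $N=\lfloor n/4\rfloor$. If $mN=0$, the region for this class is $\mathcal X$. Let $\hat P^{(i)},\hat Q^{(i)}$ be the empirical measures of the $i$-th parts. Set
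$$t_0=\log(128K/\delta),\qquad\zeta=\tau/20,\qquad\lambda=80/\zeta,\qquad J=\lceil\log(1/\zeta)/\log(1+\zeta)\rceil.$$
The trial sizes are $\beta_l=(1+\zeta)^l/N$, for the integers $l\ge0$ with $\beta_l\le2$.

The routine $\mathsf{Accept}(\alpha,Z)$ takes a level $\alpha\in(0,1)$ and a set $Z$ of points to ignore. Write $\hat P'(A)=\hat P^{(3)}(A\setminus Z)$ and $\hat Q'(A)=\hat Q^{(3)}(A\setminus Z)$.

1. If $\zeta^2\alpha m/2<t_0+\log(2J)$, return $\mathcal X$. Otherwise let $M=\lfloor e^{\zeta^2\alpha m/2}\rfloor$.
2. Label the second part from $P$ as $+1$ and the second part from $Q$ as $-1$. Independently for $j\in[M]$, draw $D_j$ with $\mathbb P(D_j=d)=2^{-d}$, $d\ge1$. For each $l$, select the positive and negative points independently, with respective probabilities
$$q_+=\min\{1/2,\lambda D_j/(\alpha m)\},\qquad q_-=\min\{1/2,\lambda D_j/(\beta_lN)\}.$$
Apply $\mathsf A_{D_j}$ to the selected points outside $Z$, and call the result $B_{j,l}$.
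3. Let $U_{j,l}$ be the union of those $B_{j,l'}$ with $l'\le l$, $l'\equiv l\pmod J$ and $\hat Q'(B_{j,l'})\le\beta_{l'}$.
4. Say that $U_{j,l}$ *passes* if $\hat P'(U_{j,l}^c)\le(1-2\zeta)\alpha$. Return a passing set with the least *score* $\beta_l+2\log(j)/(\zeta N)$, or $\mathcal X$ if none passes.

The unions in Step 3 form nested families, so searching over the unknown optimal size costs no labeled data.

**The Pivot.** Let $\boldsymbol z$ maximize $\hat Q^{(1)}\{\boldsymbol x\}$ among the points with $\hat P^{(1)}\{\boldsymbol x\}\ge\gamma/2$. Take $\boldsymbol z=\mathbf 0$ if there is no such point. Put $v=\hat P^{(4)}\{\boldsymbol z\}+\sqrt{2\gamma t_0/m}$, and form
$$A_0=\mathsf{Accept}(\gamma,\emptyset),\qquad A_1=\mathsf{Accept}(\gamma,\{\boldsymbol z\})\cup\{\boldsymbol z\},\qquad A_2=\mathsf{Accept}(\gamma-v,\{\boldsymbol z\})\setminus\{\boldsymbol z\},$$
with $A_2=\mathcal X$ if $v\ge\gamma$. The acceptance region $\hat{\mathcal C}_k$ is the candidate with the smallest of the values
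$$(1+\tau/4)\hat Q^{(4)}(A_0),\qquad\hat Q^{(4)}(A_1),\qquad(1+\tau/4)\hat Q^{(4)}(A_2).$$
The rule favors $A_1$ because this candidate may meet the benchmark with nothing to spare.

PivotGPS returns $\hat f_k=\mathbb 1_{\hat{\mathcal C}_k}-1$ for $k\in[K]$, so that $\mathcal R(\hat{\boldsymbol f})=\mathbb E_Q|\hat\phi(\boldsymbol X)|$. Random numbers are used only in training. The predictions are deterministic.

## 4 Learning Theory

We first recall the result to be improved. Let $n_*=\min_kn_k$. Theorem 3 of Wang & Qiao (2024) states that, with probability $1-3\delta$, DeepGPS has all class-specific errors at most $\gamma$ and hinge risk at most $\mathcal R^*(2\vartheta^*)+\mathcal E_n$. With their complexity bounds (16) and (21),
$$\vartheta^*\asymp r\,\frac{\sqrt\Lambda\log(r\sqrt{n_*})+\sqrt{\log(2K/\delta)}}{\sqrt{n_*}},\qquad\mathcal E_n\asymp r\sqrt K\,\frac{\sqrt\Lambda\log(r\sqrt n)+\sqrt{\log(2/\delta)}}{\sqrt n}.\tag{1}$$

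**Theorem 1.** *For a sufficiently large $C=C(\tau)$, let*
$$\Delta=C\left(\sqrt{\frac{\gamma\log(2K/\delta)}{n_*}}+\frac{\Lambda r^2+\log(2K/\delta)}{n_*}\right),\qquad\varepsilon_n=C\,\frac{\Lambda r^2+K\log(2/\delta)}{n}.$$
*With probability at least $1-\delta$, PivotGPS satisfies*

*(1) $P_k(\hat f_k<0)\le\gamma$ for all $k\in[K]$,*

*and, provided $\Delta\le\gamma$,*

*(2) $\mathcal R(\hat{\boldsymbol f})\le\mathcal R^*\big(\Delta/(1-\gamma)\big)+\varepsilon_n$;*

*(3) $\mathcal R(\hat{\boldsymbol f})\le(1+2\Delta/\gamma)\,\mathcal R^*(0)+\varepsilon_n$;*

*(4) $\mathcal R(\hat{\boldsymbol f})\le(1/2+2\tau)\,\mathcal R^*(0)+\varepsilon_n$, if no $P_k$ has a point mass.*

To compare Statement (2) with the rates in (1), take $\tau=1/160$, $\gamma\le1/2$, $r\ge1$ and $n\ge2$, and suppose that $\mathcal R^*(2\vartheta^*)$ is finite. Then $\vartheta^*\le\gamma/2$. Each coordinate of a feasible network reaches $1-\gamma$ somewhere, which forces $K\le4r^2$. It follows that
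$$\varepsilon_n/K\le C(\mathcal E_n/K)^2,\qquad\Delta\le C\sqrt\gamma\,\vartheta^*.$$
So the remainder per class is squared. Our benchmark is at least as strong as theirs when $\gamma$ is below an absolute constant, and also when $n_*$ is large, since $\Delta/\vartheta^*\to0$. In the remaining cases our slack is at most a constant multiple of theirs.

The constant in Statement (4) cannot be lowered below $(1-\gamma)/2$. Indeed, let $K=1$, and let $Q=P_1$ be a continuous law on a hyperplane where some network equals one. Then $\mathcal R^*(0)\le2$, while every valid region has size at least $1-\gamma$.

We turn to lower bounds. Consider any procedure that outputs acceptance regions, possibly using randomness in training. Call it *$(s,\varepsilon)$-successful* if the following holds for all distributions satisfying Assumption 1: with probability at least $1-\delta$, its class-specific errors are at most $\gamma$ and $\mathbb E_Q|\hat\phi(\boldsymbol X)|\le\mathcal R^*(s)+\varepsilon$. Since the hinge risk dominates the size, a lower bound on $\varepsilon$ also applies to the excess hinge risk.

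**Theorem 2.** *Let the activations be all ReLU or all the identity. Let $\gamma\le1/2$, $\delta\le1/64$ and $r^2\ge32K$, and let $p$ be large enough in terms of the other parameters. There is an absolute constant $c>0$ such that every $(s,\varepsilon)$-successful procedure satisfies the following.*

*(1) If $s\le\gamma/2$, then $\varepsilon\ge c\min\{K,\,(r^2+K\log(1/\delta))/n\}$.*

*(2) If $K=1$ and*
$$s\le s_0:=c\min\Big\{\gamma,\ \sqrt{\gamma\log(1/\delta)/n_1}+(r^2+\log(1/\delta))/n_1\Big\},$$
*then $\varepsilon\ge s_0/(8\gamma)$, however large $n$ is.*

At fixed depth, $\varepsilon_n$ is therefore optimal in $n$, $r$, $K$ and $\delta$ simultaneously. For $K=1$, the slack $\Delta$ and the term $\Delta/\gamma$ in Theorem 1 are optimal too. Table 1 summarizes the comparison.

Table 1: Orders of magnitude, with confidence terms omitted

| | Wang & Qiao (2024) | Theorem 1 | Lower bound |
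|---|---|---|---|
| Remainder | $r\sqrt{K\Lambda/n}\,\log(r\sqrt n)$ | $\Lambda r^2/n$ | $r^2/n$ |
| Slack | $r\sqrt{\Lambda/n_*}\,\log(r\sqrt{n_*})$ | $\sqrt{\gamma/n_*}+\Lambda r^2/n_*$ | $\sqrt{\gamma/n_*}+r^2/n_*$ |
| Labels per class | at least $\Lambda r^2/\gamma^2$ | $\Lambda r^2/\gamma$ | $r^2/\gamma$ |

The last theorem shows that a sharper analysis of the DeepGPS estimator could not give Theorem 1.

**Theorem 3.** *Let the activations be the identity, with $K=1$, $p\ge2$, $r\ge2$, $\gamma\le1/2$ and $s\le\gamma/(400\sqrt n)$. For every $n_1$ and every procedure with $\hat f\in\mathcal F$, there are distributions satisfying Assumption 1 such that, with probability greater than $1/5$,*
$$P_1(\hat f<0)>\gamma\qquad\text{or}\qquad\mathcal R(\hat f)>\mathcal R^*(s)+\frac1{50\sqrt n}.$$

Both $2\vartheta^*$ and $\Delta/(1-\gamma)$ meet the condition on $s$ once $n_1$ is large.

## 5 Conclusion

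The hinge benchmark of DeepGPS can be matched at rate $1/n$, uniformly over distributions and with class-specific coverage. The gain comes from the gap between the hinge and 0-1 losses, together with a separate treatment of the one point that can close this gap.

The results are statistical. PivotGPS examines exponentially many candidates, and we claim no efficient implementation. Our lower bounds do not address the factor $\Lambda$ or the $\log K$ in the slack. The architecture enters the upper bound only through Lemma 1, so any sharper capacity bound carries over.

## Appendix

## A Proof of Theorems

Let $\hat a$ be the frequency of an event of probability $a$ in $n'$ independent trials. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
$$|\hat a-a|\le\sqrt{2au/n'}+u/(3n')\le\zeta a+u/(\zeta n').\tag{2}$$
We also use Chernoff's bound $\mathbb P(\hat a<a-\sqrt{2au/n'})\le e^{-u}$.

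The first two lemmas construct the base learner.

**Lemma 1.** *Let $\mathcal N_b$ be the class of scalar networks, with arbitrary real offsets, whose output row $\boldsymbol w$ satisfies $c_0\|\boldsymbol w\|_2\prod_{l<L}\kappa_l\le b$. Then $\dim_\tau(\mathcal N_b)\le1+C_0\Lambda b^2$, where $C_0=C_0(\tau)$.*

*Proof.* We use two published bounds for the networks of $\mathcal N_b$ with zero offset.

- On any sample, their log covering number in empirical $L_2$ distance at radius $u$ is at most an absolute constant times $\Lambda b^2/u^2$ (Bartlett et al., 2017; in this form, Wang & Qiao, 2024, proof of Theorem 4).
- For ReLU or identity activations, their Rademacher average on any $M$ points is at most $b(\sqrt{2L\log2}+1)/\sqrt M$ (Golowich et al., 2018, Theorem 1).

Suppose that every labeling of $2M$ points is realized, and arrange the points in pairs $(\boldsymbol x_i,\boldsymbol x_i')$. For $\sigma\in\{\pm1\}^M$, give the $i$-th pair the labels $(\sigma_i,-\sigma_i)$. The offset cancels within each pair. Hence a network $g_\sigma$ with zero offset satisfies $\sigma_i(g_\sigma(\boldsymbol x_i)-g_\sigma(\boldsymbol x_i'))>2\tau$ for all $i$.

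By the Gilbert–Varshamov bound, there are at least $e^{M/8}$ vectors $\sigma$ at pairwise Hamming distance at least $M/4$. The corresponding $g_\sigma$ are more than $\tau$ apart in empirical $L_2$ distance. The first bound, at radius $\tau/2$, gives $M\le C\Lambda b^2$. For ReLU or identity activations, averaging over $i$ and $\sigma$ and using the second bound gives $\tau\le b(\sqrt{2L\log2}+1)/\sqrt M$, so $M\le CLb^2$. ∎

Define $\mathcal G_d=\mathcal N_b$, where $1+C_0\Lambda b^2=d$. The squared row norms of $\mathbf W_L$ sum to at most $\kappa_L^2$. Hence every $\boldsymbol f\in\mathcal F$ has $f_k\in\mathcal G_{d_k}$ with
$$d_k\le2+C_0\Lambda r^2,\qquad\sum_kd_k\le2K+C_0\Lambda r^2.\tag{3}$$

**Lemma 2.** *There is a map $\mathsf A_d$ from labeled samples to Borel sets with the following property. If a member of $\mathcal H_d$ realizes the sample $S$, then $\mathsf A_d(S\setminus i)$ misclassifies the $i$-th point for at most $5d$ indices $i$. Here membership means the label $+1$.*

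*Proof.* Sort any $3d+3$ points by $\iota$ into three consecutive groups of size $d+1$. Give each group a labeling that $\mathcal G_d$ does not realize. An interval splits at most two groups, and on an unsplit group a member of $\mathcal H_d$ agrees with a member of $\mathcal G_d$. Thus $\dim_\tau(\mathcal H_d)\le3d+2\le5d$.

Given a family of sign vectors, join two of them when they differ in one coordinate. Haussler et al. (1994) show that this graph has an orientation whose out-degrees are at most the VC dimension of the family. Fix one such orientation for each family.

If a test point $\boldsymbol x$ occurs in the sample, accept it exactly when it occurs with label $+1$. Otherwise, consider the labelings realized on the distinct sample points and $\boldsymbol x$, listed in the order of $\iota$. If exactly one agrees with the sample, use its label at $\boldsymbol x$. If two agree, use the head of the edge joining them. If none agrees, reject $\boldsymbol x$. Each leave-one-out mistake uses a different edge leaving the true labeling, which proves the bound.

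Once we fix which points lie in the interval, the existence of a realizing $(g,a,b)$ is an open condition on the points. The rule is therefore jointly Borel in the sample and $\boldsymbol x$. ∎

We next analyze $\mathsf{Accept}$. Write $P'(A)=P(A\setminus Z)$ and $Q'(A)=Q(A\setminus Z)$.

**Lemma 3.** *There is $C_1=C_1(\tau)$ such that $U=\mathsf{Accept}(\alpha,Z)$ has the following properties for fixed $\alpha$ and $Z$.*

*(i) $P'(U^c)\le\alpha$ with probability at least $1-e^{-t_0}$.*

*(ii) Suppose that $h\in\mathcal H_d$, $P'(h\le\tau)\le(1-\tau)\alpha$ and $\alpha m\ge2C_1(d+t_0)$. For each $t\in[1,t_0]$, with probability at least $1-35e^{-t}$,*
$$Q'(U)\le(1+\tau/2)\,Q'(h\ge-\tau)+C(d+t)/N.$$

*Proof.* (i) We may assume that Step 1 does not return $\mathcal X$. Condition on everything except the third labeled part. The sets $U_{j,l}$ are then fixed and form at most $JM$ increasing chains. If a set with error above $\alpha$ passes, so does the largest such set in its chain. By (2) with $u=\zeta^2\alpha m$, that set passes with probability at most $2e^{-u}$. Finally, $2JMe^{-u}\le2Je^{-u/2}\le e^{-t_0}$.

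(ii) Put $b=Q'(h\ge-\tau)$ and $D=d+\lceil t\rceil$. The claim is trivial if $b/(1-4\zeta)+C_1D/N>1$. Otherwise, let $\beta=\beta_{l^*}$ be the smallest trial size that is at least this number. Both $\alpha m$ and $\beta N$ are at least $C_1D$. For large $C_1$, Step 1 does not return $\mathcal X$, and the truncation of $q_\pm$ is inactive when $D_j=D$ and $l=l^*$.

*One subsample.* Call a set $B$ *good* if
$$P'(B^c)\le(1-\tau+\zeta)\alpha\qquad\text{and}\qquad Q'(B)\le b+\zeta\beta.$$
Call a training point outside $Z$ *clean* if $yh(\boldsymbol x)>\tau$, and *dirty* otherwise. Let $T$ be a random index set drawn as in Step 2 with $D_j=D$ and $l=l^*$. Let $B$ be the output of $\mathsf A_D$ on the clean points of $T$. Let $V_+$ and $V_-$ count the clean positive and negative points outside $T$ that $B$ misclassifies.

Fix the training data. For a clean index $i$, let $\xi_i$ indicate that training on the clean points of $T\setminus\{i\}$ misclassifies point $i$. This variable is independent of the event $i\in T$. Lemma 2 therefore gives
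$$\mathbb E_T[q_+V_++q_-V_-]\le\sum_{i\text{ clean}}\mathbb P(i\in T)\,\mathbb E_T\xi_i=\mathbb E_T\sum_{i\in T\text{ clean}}\xi_i\le5D.$$
By Markov's inequality and $\lambda=80/\zeta$, for every data set we have, with probability at least $1/2$ over $T$,
$$V_+\le\zeta\alpha m/8\qquad\text{and}\qquad V_-\le\zeta\beta N/8.\tag{4}$$

Now condition instead on $T$ and the points it indexes, which determine $B$. Then $V_+$ is binomial with success probability $P'(\{h>\tau\}\setminus B)$. It has at least $m/4$ trials, except on an event of probability at most $e^{-m/8}$. By Chernoff's bound, the probability that (4) holds while $P'(\{h>\tau\}\setminus B)>\zeta\alpha$ is at most
$$e^{-m/8}+e^{-\zeta\alpha m/32}\le2e^{-t}.$$
The same argument applies to the event $Q'(\{h<-\tau\}\cap B)>\zeta\beta$.

Thus the event that (4) holds but $B$ is not good has probability at most $4e^{-t}$. By Markov's inequality, its conditional probability given the training data is at most $1/4$, except on data of probability $16e^{-t}$. For all other data, $B$ is good with conditional probability at least $1/4$.

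*Many subsamples.* By (2), except with probability $4e^{-t}$, there are at most $2\alpha m$ dirty positive points and $2\beta N$ dirty negative points. Since $1-q\ge e^{-2q}$ for $q\le1/2$, the set $T$ then avoids them all with probability at least $e^{-8\lambda D}$. Given the data, this event is independent of $B$, and on it the candidate from Step 2 equals $B$.

Given such data, the sets $B_{j,l^*}$ are therefore independently good with probability at least $2^{-D}e^{-8\lambda D}/4\ge e^{-9\lambda D}$. Except with probability $e^{-t}$, the first good index satisfies
$$j^*\le\lceil te^{9\lambda D}\rceil\le e^{10\lambda D},$$
and this range lies within $[M]$ for large $C_1$.

The set $B^*=B_{j^*,l^*}$ is independent of the third parts. By (2), except with probability $4e^{-t}$,
$$\hat Q'(B^*)\le(1+\zeta)(1-3\zeta)\beta+\frac t{\zeta N}\le\beta,\qquad\hat P'(B^{*c})\le(1+\zeta)(1-19\zeta)\alpha+\frac t{\zeta m}\le(1-2\zeta)\alpha.$$
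So $U_{j^*,l^*}$ contains $B^*$ and passes. The score of the returned set is then at most
$$\beta+\frac{20\lambda D}{\zeta N}\le\frac{1+\zeta}{1-4\zeta}\,b+\frac{CD}N.\tag{5}$$

*From score to size.* Each $U_{j,l}$ is one of at most $2^{l+1}$ unions that are fixed before the third parts are seen. Apply (2) to each of these with $u=t+2\log j+2l$. The total failure probability is at most
$$2e^{-t}\sum_{j\ge1}j^{-2}\sum_{l\ge0}2^{l+1}e^{-2l}\le10e^{-t}.$$
The choice of $J$ gives $\hat Q'(U_{j,l})\le\beta_l/(1-\zeta)$. Also $2l/\zeta\le\zeta(1+\zeta)^l+C$. Hence, for all $j$ and $l$,
$$Q'(U_{j,l})\le(1+4\zeta)\Big(\beta_l+\frac{2\log j}{\zeta N}\Big)+\frac{Ct}N.$$
Combine this with (5) and $(1+4\zeta)(1+\zeta)/(1-4\zeta)\le1+10\zeta=1+\tau/2$. The failure probabilities sum to $35e^{-t}$. ∎

The next lemma explains the pivot. Either both hinge budgets can be beaten by a fixed factor, or one point uses up most of both.

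**Lemma 4.** *Let $g\in\mathcal G_d$ satisfy $P[1-g]_+\le\gamma$ and $Q[1+g]_+\le R$, where $R>0$. Write $\mathrm{err}(h)=P(h\le\tau)/\gamma$ and $\mathrm{size}(h)=Q(h\ge-\tau)/R$.*

*(i) Either some $h\in\mathcal H_d$ has $\max\{\mathrm{err}(h),\mathrm{size}(h)\}\le1-\tau$, or some point $\boldsymbol z_0$ has $P\{\boldsymbol z_0\}\ge0.9\gamma$ and $Q\{\boldsymbol z_0\}\ge0.9R$.*

*(ii) If $P$ has no point mass, some $h\in\mathcal H_d$ has $\max\{\mathrm{err}(h),\mathrm{size}(h)\}\le1/(2-2\tau)$.*

*Proof.* (i) Suppose that the first alternative fails. Markov's inequality gives $\mathrm{size}(g-3\tau)\le1/(1+2\tau)\le1-\tau$, so $\mathrm{err}(g-3\tau)>1-\tau$. For every real $u$,
$$[1-u]_+\ge(\tfrac12-3\tau)\big(\mathbb 1\{u\le\tfrac12+\tau\}+\mathbb 1\{u\le4\tau\}+\mathbb 1\{u\le-\tfrac12+\tau\}\big).$$
Integrating under $P$ gives
$$\mathrm{err}(g-\tfrac12)+\mathrm{err}(g+\tfrac12)<\frac2{1-6\tau}-(1-\tau)\le1+14\tau.$$
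Exchanging $(P,\gamma,g)$ with $(Q,R,-g)$ gives the same bound for size.

Let $h_E$ equal $g-\frac12$ on $E$ and $g+\frac12$ off $E$. At each point, $h_E$ and $h_{E^c}$ take the two values $g\pm\frac12$. Therefore
$$\mathrm{err}(h_E)+\mathrm{err}(h_{E^c})<1+14\tau,\qquad\mathrm{size}(h_E)+\mathrm{size}(h_{E^c})<1+14\tau.\tag{6}$$
Take $E=\{\iota\le a\}$ or $E=\{\iota<a\}$. Both $h_E$ and $h_{E^c}$ lie in $\mathcal H_d$, so each has err or size above $1-\tau$. By (6), this cannot be the same quantity for both. Hence $E$ is of one of two types:

- *small*, with $\mathrm{err}(h_E)<15\tau$ and $\mathrm{size}(h_E)>1-\tau$;
- *large*, with $\mathrm{err}(h_E)>1-\tau$ and $\mathrm{size}(h_E)<15\tau$.

The sets $\emptyset$ and $\mathcal X$ have opposite types, and $\mathrm{err}(h_E)$ increases with $E$. So $\emptyset$ is small and $\mathcal X$ is large.

The function $a\mapsto\mathrm{err}(h_{\{\iota\le a\}})$ is nondecreasing and right-continuous, with left limit $\mathrm{err}(h_{\{\iota<a\}})$. It avoids $[15\tau,1-\tau]$, so it jumps over this interval at some $a$. There $\{\iota<a\}$ is small and $\{\iota\le a\}$ is large. These sets differ by one point $\boldsymbol z_0$, and both err and size change by more than $1-16\tau\ge0.9$ between them. This is the second alternative.

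(ii) Let $\psi(a)=(\mathrm{err}(g-a),\mathrm{size}(g-a))$. Over $a\in[-1+\tau,1-\tau]$, the integrals of $\mathbb 1\{u\le a+\tau\}$ and $\mathbb 1\{u\ge a-\tau\}$ are at most $[1-u]_+$ and $[1+u]_+$, respectively. So both coordinates of the average of $\psi$ are at most $1/(2-2\tau)$.

This average lies in the convex hull of the values of $\psi$. By Carathéodory's theorem, it lies in a possibly degenerate triangle spanned by three of them. Moving in direction $(-1,-1)$, we reach a side. Thus there are $a\le b$ and $w\in[0,1]$ such that both coordinates of $(1-w)\psi(a)+w\psi(b)$ are at most $1/(2-2\tau)$.

Let $\mu$ be $P/\gamma$ restricted to $\{a+\tau<g\le b+\tau\}$. Let $\nu$ be $Q/R$ restricted to $\{a-\tau\le g<b-\tau\}$. For $h=g-b\mathbb 1_E-a\mathbb 1_{E^c}$,
$$(\mathrm{err}(h),\mathrm{size}(h))=\psi(a)+(\mu(E),-\nu(E)).$$
It suffices to find an admissible $E$ with $\mu(E)=w\mu(\mathcal X)$ and $\nu(E)\ge w\nu(\mathcal X)$. If $\mu=0$, take $E=\mathcal X$.

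Otherwise, $G(\boldsymbol x)=\mu(\iota\le\iota(\boldsymbol x))/\mu(\mathcal X)$ is uniform on $[0,1]$ under the normalized $\mu$. For $\theta\in[0,1)$, let $E_\theta=\{(G+\theta)\bmod1<w\}$. Either $E_\theta$ or its complement is the preimage of an interval under $\iota$, and $\mu(E_\theta)=w\mu(\mathcal X)$. The average of $\nu(E_\theta)$ over $\theta$ is $w\nu(\mathcal X)$, so some $\theta$ works. ∎

**Proof of Theorem 1**: We may assume $m,N\ge1$. Otherwise the region is $\mathcal X$, and either $\Delta>\gamma$ or $\varepsilon_n\ge K$. Lemma 3 applies conditionally on $\boldsymbol z$ and $v$, since these are independent of the second and third parts.

i) *Coverage.* Given $\boldsymbol z$, the count $m\hat P^{(4)}\{\boldsymbol z\}$ stochastically dominates a binomial variable with success probability $\min\{P\{\boldsymbol z\},\gamma\}$. By Chernoff's bound, $v\ge\min\{P\{\boldsymbol z\},\gamma\}$ except with probability $e^{-t_0}$.

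On this event and the three events of Lemma 3(i), $A_0$ and $A_1$ have error at most $\gamma$. The set $A_2$ either equals $\mathcal X$ or has error at most $P\{\boldsymbol z\}+\gamma-v\le\gamma$. So Statement (1) fails with probability at most $4Ke^{-t_0}$.

ii) *Size of one region.* Assume $\Delta\le\gamma$. Consider one of Statements (2)–(4), and let $c_*$ be its leading constant. Fix $\boldsymbol f$ in its benchmark class, which is contained in $\mathcal F(0)$. Fix $k$, and put $g=f_k$ and $d=d_k$. We show that, for $t\in[1,t_0]$,
$$\mathbb P\Big(Q(\hat{\mathcal C}_k)>c_*\,Q[1+g]_++C(d+t)/n\Big)\le60e^{-t}.\tag{7}$$
By (3), a large enough constant in $\Delta$ ensures that
$$\gamma m\ge\Delta m\ge\max\{3C_1(d+t_0),\,5t_0/\zeta\},\qquad2\sqrt{2\gamma t_0/m}+t_0/(3m)\le\Delta/4.\tag{8}$$
Set $R=Q[1+g]_++5t/(\zeta N)$, and write $\eta$ for any quantity at most $C(d+t)/N$. It suffices to bound $Q(\hat{\mathcal C}_k)$ by $c_*R+\eta$.

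Apply (2) to the three values $\hat Q^{(4)}(A_i)$, and note that $(1+\zeta)/(1-\zeta)\le1+\tau/8$. If a candidate is preferred to $A_1$, its factor $1+\tau/4$ absorbs this loss. Since also $(1+\tau/8)(1+\tau/4)\le1+\tau/2$, we have, except with probability $6e^{-t}$,
$$Q(\hat{\mathcal C}_k)\le\min\big\{(1+\tau/2)Q(A_0),\ Q(A_1),\ (1+\tau/2)Q(A_2)\big\}+\eta.\tag{9}$$

Suppose that $h\in\mathcal H_d$ has $\mathrm{err}(h)\le1-\tau$. Then (9) and Lemma 3(ii) for $A_0$ give
$$Q(\hat{\mathcal C}_k)\le(1+\tau/2)^2\,\mathrm{size}(h)R+\eta\le\frac{\mathrm{size}(h)}{1-\tau}R+\eta.$$
With Lemma 4(ii), this proves (7) for Statement (4), because $1/(2(1-\tau)^2)\le1/2+2\tau$. Under the first alternative of Lemma 4(i), it proves (7) for Statements (2) and (3).

It remains to treat the point $\boldsymbol z_0$ of the second alternative. Put $u=g(\boldsymbol z_0)$. The inequalities $P\{\boldsymbol z_0\}[1-u]_+\le\gamma$ and $Q\{\boldsymbol z_0\}[1+u]_+\le R$ give $|u|\le1/9$. With $Z=\{\boldsymbol z_0\}$, the remaining hinge budgets satisfy
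$$\gamma':=P'[1-g]_+\le\gamma-(1-u)P\{\boldsymbol z_0\}\le\gamma/5,\qquad R':=Q'[1+g]_+\le R-(1+u)Q\{\boldsymbol z_0\}\le R/5.\tag{10}$$
In particular, $P'(g<0)\le\gamma/5$ and $Q'(g\ge0)\le R/5$. By (2), (8) and the definition of $R$, except with probability $8e^{-t}$,
$$\hat P^{(1)}\{\boldsymbol z_0\}>\gamma/2>\hat P^{(1)}(\{g<0\}\setminus Z),\qquad\hat Q^{(1)}\{\boldsymbol z_0\}>R/2>\hat Q^{(1)}(\{g\ge0\}\setminus Z).$$
Thus $\boldsymbol z_0$ is eligible as the pivot. Every other eligible point has $g\ge0$, and hence smaller $\hat Q^{(1)}$-mass. Therefore $\boldsymbol z=\boldsymbol z_0$.

For $h=g-\frac12$, Markov's inequality gives
$$P'(h\le\tau)\le\frac{\gamma'}{1/2-\tau}\le\frac\gamma2,\qquad Q'(h\ge-\tau)\le\frac{R'}{3/2-\tau}.$$
Lemma 3(ii) for $A_1$, together with (9) and (10), yields
$$Q(\hat{\mathcal C}_k)\le Q\{\boldsymbol z\}+R'+\eta\le R-u\,Q\{\boldsymbol z\}+\eta.\tag{11}$$
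We distinguish three cases.

*Case 1: $u\ge0$.* Then (11) is at most $R+\eta$.

*Case 2: $u<0$ and $P\{\boldsymbol z\}\le\gamma-\Delta$.* Here we use $A_2$ in place of $A_1$. By (2) and (8), $v\le P\{\boldsymbol z\}+\Delta/4$ except with probability $2e^{-t_0}$. The level $\alpha=\gamma-v$ then satisfies $\alpha\ge\frac34(\gamma-P\{\boldsymbol z\})\ge\frac34\Delta$, so $\alpha m\ge2C_1(d+t_0)$. For $h=g+\frac12$, (10) gives
$$P'(h\le\tau)\le\frac{\gamma'}{3/2-\tau}\le0.7(\gamma-P\{\boldsymbol z\})\le(1-\tau)\alpha,\qquad Q'(h\ge-\tau)\le\frac{R'}{1/2-\tau}\le\frac R2.$$
Lemma 3(ii) and (9) give $Q(\hat{\mathcal C}_k)\le R+\eta$.

*Case 3: $u<0$ and $P\{\boldsymbol z\}>\gamma-\Delta$.* From $(1+|u|)P\{\boldsymbol z\}\le\gamma$ we get $|u|\le\Delta/(0.9\gamma)$. Also $Q\{\boldsymbol z\}\le R/(1+u)\le9R/8$. So (11) is at most $(1+2\Delta/\gamma)R+\eta$, as Statement (3) requires. This case cannot occur for Statement (2), because $\boldsymbol f\in\mathcal F(s)$ with $s=\Delta/(1-\gamma)$ implies
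$$P(g<0)\le\frac{\gamma-s}{1-s}\le\gamma-s(1-\gamma)=\gamma-\Delta.$$

Which case applies does not depend on the data, and each case uses Lemma 3(ii) once. The failure probability is at most $(6+8+2+35)e^{-t}$, which proves (7).

iii) *Summing over classes.* With the constant $C$ of (7), let
$$Y_k=\Big[\tfrac nC\big(Q(\hat{\mathcal C}_k)-c_*Q[1+f_k]_+\big)-d_k\Big]_+,\qquad\bar Y_k=\min\{Y_k,t_0\}.$$
Then $\mathbb P(Y_k>t)\le60e^{-t}$ on $[0,t_0]$, so $\mathbb Ee^{\bar Y_k/2}\le61$. Convexity gives $\mathbb E\exp\big(\frac1{2K}\sum_k\bar Y_k\big)\le61$, with no independence needed. Hence $\sum_k\bar Y_k\le2K\log(122/\delta)$ except with probability $\delta/2$.

Coverage holds and $Y_k=\bar Y_k$ for all $k$, except with probability $64Ke^{-t_0}=\delta/2$. By (3), with probability at least $1-\delta$ we have both coverage and $\mathcal R(\hat{\boldsymbol f})\le c_*\mathcal R(\boldsymbol f)+\varepsilon_n$.

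Let $\mathcal R(\boldsymbol f)$ decrease to its infimum. The right-hand sides of Statements (2)–(4) are not random, so the smallest applicable one implies the others. ∎

For the lower bounds, we rescale so that $c_0=1$. With ReLU or identity activations, one active unit per hidden layer computes $f_1=\dots=f_K=\langle\boldsymbol w,\boldsymbol x\rangle-\rho$ on the nonnegative orthant. This network belongs to $\mathcal F$ whenever $\boldsymbol w\ge\mathbf 0$, $\rho\ge0$ and $K\|\boldsymbol w\|_2^2\le r^2$.

In every construction below, $Q$ charges each point of the finite support of $P_k$, so Assumption 1 holds. We use the Bretagnolle–Huber inequality $\mathbb P_0(A)+\mathbb P_1(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ and the bound $\mathrm{KL}\le\chi^2$ (Tsybakov, 2009, Chapter 2).

**Lemma 5.** *Let $\delta\le1/64$. Let a set $E$ consist of $d$ blocks of $H$ points, and let $S$ contain one independent uniform point from each block. Suppose that a sample of size $n'$ comes from a mixture with weight $\eta\le1/2$ on the uniform law over $S$, and that nothing else in the data depends on $S$. Assume $n'\eta\le\max\{d/8,\log(1/\delta)/4\}$.*

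*Let $a:E\to[0,1]$ be computed from the data and independent randomness. With probability greater than $\delta$, either the average of $a$ over $E$ is below $1/2$, or its average over $S$ is at least $1/8$.*

*Proof.* Consider the event that at most $d/4$ observations come from the component on $S$. If $n'\eta\le d/8$, its probability is at least $1/2$. Otherwise, its probability is at least $(1-\eta)^{n'}\ge\sqrt\delta$. In both cases it exceeds $7\delta$.

Condition on the data, the component indicators and the procedure's randomness. Suppose that this event holds and that the average over $E$ is at least $1/2$. The points of $S$ in the unrevealed blocks are still uniform, so the average over $S$ has conditional mean at least $1/2-1/4$. It lies in $[0,1]$, so it is at least $1/8$ with conditional probability at least $1/7$. ∎

**Proof of Theorem 2**: Let $d=\lfloor r^2/(32K)\rfloor\ge1$. Take the points of $E$, and two further points $\boldsymbol e$ and $\boldsymbol z$, to be distinct standard basis vectors. If a procedure fails with probability above $\delta$ for random $S$, it does so for some fixed $S$.

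i) *Statement (1).* Let $H=8$ and
$$\eta=\min\big\{1/2,\ \max\{d/8,\log(1/\delta)/4\}/n\big\}.$$
Every $P_k$ spreads mass $2\gamma$ uniformly over $E$ and puts the rest on $\boldsymbol e$. The law $Q$ has weight $\eta$ on the uniform law over $S$, weight $\eta/64$ on $P_1$, and the rest at $\mathbf 0$.

Take $\rho=1$, and let $\boldsymbol w$ equal $2$ on the coordinates of $(E\setminus S)\cup\{\boldsymbol e\}$ and $0$ elsewhere. Then $\|\boldsymbol w\|_2^2=4(7d+1)\le32d$. The network equals $-1$ on $S\cup\{\mathbf 0\}$ and $+1$ on the rest of the support. Since $P_k(S)=\gamma/4$, it belongs to $\mathcal F(\gamma/2)$. Its risk is at most $K\eta/32$.

Coverage forces every region to contain at least half of $E$. Apply Lemma 5 with $a=|\hat\phi|/K$. With probability greater than $\delta$, either coverage fails or the expected size is at least $K\eta/8$. Thus $\varepsilon\ge3K\eta/32$, which proves Statement (1).

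ii) *Statement (2).* Increasing $s$ preserves success, so take $s=s_0$ and put $\theta=s/\gamma$. Suppose that $\varepsilon<\theta/8$. Note that $\min\{\gamma,\log(1/\delta)/n_1\}\le\sqrt{\gamma\log(1/\delta)/n_1}$. Hence, for small $c$, we have $s\le\gamma/24$ and at least one of
$$\text{(a)}\quad s\le\frac d{192n_1},\qquad\qquad\text{(b)}\quad\frac{36n_1s^2}\gamma<\log\frac1{4\delta}.$$
In both constructions below, the network equals $-\theta$ at one point of $P_1$-mass $\gamma-2s$, and equals $1$ on the rest of the support of $P_1$. It belongs to $\mathcal F(s)$ because $(\gamma-2s)(1+\theta)\le\gamma-s$.

In case (a), let $H=\lceil32/\theta\rceil$. The law $P_1$ puts mass $\gamma-2s$ on $\boldsymbol z$, mass $24s$ uniformly on $S$, and the rest on $\boldsymbol e$. The law $Q$ puts mass $1/4$ on $\boldsymbol z$, mass $1/H$ on $\boldsymbol e$, and the rest uniformly on $E$.

Take $f(\boldsymbol z)=-\theta$, $f=1$ on $S\cup\{\boldsymbol e\}$, and $f=-1$ on $E\setminus S$. This needs $\rho=1$ and $\|\boldsymbol w\|_2^2\le4d+5\le r^2$. The risk is at most $(1-\theta)/4+4/H\le1/4-\theta/8$.

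A successful region therefore has $Q$-mass below $1/4$. It must reject $\boldsymbol z$ and at least half of $E$. It must also reject less than $1/8$ of $S$, since otherwise its error is at least $\gamma-2s+3s>\gamma$. Lemma 5, with $\eta=24s$ and $a$ the indicator of rejection, shows that these requirements fail with probability greater than $\delta$. This is a contradiction.

In case (b), use only the points $\mathbf 0$ and $\boldsymbol e$, with $Q\{\boldsymbol e\}=\theta/8$. Consider the two hypotheses $P_1\{\mathbf 0\}=\gamma-2s$ and $P_1\{\mathbf 0\}=\gamma+s$.

Under the first, take $f(\mathbf 0)=-\theta$ and $f(\boldsymbol e)=1$. Its risk is $(1-\theta/8)(1-\theta)+\theta/4<Q\{\mathbf 0\}-\theta/2$, so success requires rejecting $\mathbf 0$. Under the second, coverage requires accepting $\mathbf 0$. The procedure thus gives a test whose two errors sum to at most $2\delta$. But the divergence between the two laws of the data is at most
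$$\frac{9n_1s^2}{(\gamma+s)(1-\gamma-s)}\le\frac{36n_1s^2}\gamma<\log\frac1{4\delta},$$
which contradicts the Bretagnolle–Huber inequality. ∎

**Proof of Theorem 3**: Here $\mathcal F=\{\langle\boldsymbol w,\cdot\rangle-\rho:\|\boldsymbol w\|_2\le r,\ \rho\ge0\}$. Let $\boldsymbol e_1,\boldsymbol e_2$ be the first two basis vectors, and put
$$\eta=\frac1{10\sqrt n},\qquad\theta=\frac\eta{10},\qquad\pi=\frac\eta{10(1+r)}.$$
Let $P_1$ put mass $\gamma(1+\theta/4)$ on $\boldsymbol z=\theta\boldsymbol e_1/r$ and the rest on $\boldsymbol e_1$. Let $Q_\pm$ have weight $\pi$ on $P_1$ and weight $1-\pi$ on the law of $-(\eta\boldsymbol e_1+\xi\boldsymbol e_2/2)/r$, where $\xi\in\{-1,1\}$ has mean $\pm2\eta$.

The function $f_\pm(\boldsymbol x)=r(x_1\pm x_2)/\sqrt2$ is at least $1$ at $\boldsymbol e_1$, and
$$P_1[1-s-f_\pm]_+\le\gamma(1+\theta/4)(1-\theta/\sqrt2)\le\gamma(1-\theta/4)\le\gamma-s.$$
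On the second component of $Q_\pm$, it lies in $[-1,1]$ and has mean $-\sqrt2\eta$. Hence $\mathcal R^*(s)\le(1-\pi)(1-\sqrt2\eta)+\eta/10$ under $Q_\pm$.

Since $P_1\{\boldsymbol z\}>\gamma$, coverage forces $\hat f(\boldsymbol z)\ge0$, and hence $\hat\rho\le\theta$. If also $\pm\hat w_2\le0$, then $[1+u]_+\ge1+u$ gives $\mathcal R(\hat f)\ge(1-\pi)(1-\eta-\theta)$ under $Q_\pm$. The excess risk is then at least
$$(1-\pi)(\sqrt2-1.1)\eta-\eta/10>\eta/5=\frac1{50\sqrt n}.$$

The labeled sample has the same law under both hypotheses, and
$$n\,\mathrm{KL}(Q_+\|Q_-)\le\frac{4n\eta^2}{1/4-\eta^2}\le0.17.$$
So the probabilities of $\hat w_2\le0$ under $Q_+$ and of $\hat w_2>0$ under $Q_-$ sum to at least $\frac12e^{-0.17}>2/5$. One of them exceeds $1/5$. ∎
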